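\documentclass[prl,aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exact 1-Layer Restricted Boltzmann Machine Representation of the AKLT State\\ with $\cO(N\log^2N)$ Hidden Spins in the $S^z$ Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many binary hidden spins a 1-layer restricted Boltzmann machine (RBM) with complex parameters needs in order to represent the spin-1 AKLT state on a ring of $N$ sites. In the $S^z$ basis, the best previous constructions use order $N^2$. We give an exact construction with $\cO(N\log^2N)$ hidden spins and bounded weights. If the weights may diverge, $3N+1$ hidden spins reach arbitrary accuracy. Both counts are optimal up to the logarithms and constant factors. We then determine, for odd $N$ and arbitrary single-site couplings, all uniform orthonormal spin bases in which an exact 1-layer RBM of polynomial size exists. They are the Cartesian bases and the bases that contain a spin coherent state. Every other basis requires exponentially many hidden spins, whereas two hidden layers need only $\cO(N)$ in any basis. For odd $N$, an exponential bound on exact representations also holds in the $S^z$ basis for the AKLT chains of odd spin $S\ge3$.
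\end{abstract}

\maketitle

\paragraph*{Introduction}

Restricted Boltzmann machines (RBM's) are widely used as variational wave functions \cite{CarleoTroyer}, and exactly solvable states provide a way to test what they can express. In this paper, a \emph{1-layer RBM} with $M$ hidden spins is a function
\begin{equation}\label{eq.RBM}
\begin{split}
f(s)&=\sum_{h\in\{0,1\}^M}e^{\theta_0(s)+\sum_{i}h_i\theta_i(s)}\\
&=e^{\theta_0(s)}\prod_{i=1}^M\big(1+e^{\theta_i(s)}\big),
\end{split}
\end{equation}
where (i) $s=(s_1,\ldots,s_N)$ are the visible spins; (ii) $\theta_i(s)=b_i+\sum_jW_{ij}s_j$; (iii) all parameters are finite complex numbers, and the connections may have any range. We call these \emph{linear couplings}. We speak of \emph{general couplings} when each $W_{ij}s_j$ is replaced by an arbitrary function $W_{ij}(s_j)$. For spin 1 this is the ansatz of Ref.~\cite{PeiClarkSpin1}. A product of 1-layer RBM's is a 1-layer RBM, and the numbers of hidden spins add.

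The AKLT state \cite{AKLT} is a standard example of the limits of Eq.~\eqref{eq.RBM}. Its hidden antiferromagnetic order rules out a 1-layer RBM with short-range connections in the $S^z$ basis \cite{Chen}. He, Zheng, Bernevig and Sierra \cite{He} showed that a second hidden layer removes the obstruction, at the price of five hidden spins per site. The sum over two hidden layers no longer factorizes, however, so it is natural to ask what the state costs with one layer and long-range connections. Glasser \emph{et al.} \cite{Glasser} quote $\cO(N^2)$ hidden spins. Pei and Clark \cite{PeiClarkSpin1} give an explicit construction with about $5N^2/2$, some of whose weights are infinite, and describe the quadratic scaling as required in the $S^z$ basis. In the Cartesian ($xyz$) basis, efficient constructions are known \cite{LuGaoDuan}, and $2N$ hidden spins suffice \cite{PeiClarkSpin1}.

We will show that the cost in the $S^z$ basis is nearly linear. We will also show that small exact 1-layer RBM's are exceptional: on odd rings they cease to exist under a generic change of basis, and when the spin is raised to a larger odd value. Related lower bounds for other functions assume that the polynomial hierarchy does not collapse \cite{GaoDuan,Reinhart}, or restrict the size of real weights \cite{Martens,Reinhart}. The role of the basis in approximate representations is studied in Ref.~\cite{Walshness}. Our exponential bounds need no assumption on complexity classes or weights, but they concern exact representations only.

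\paragraph*{1-Layer RBM for the AKLT State}

We follow the conventions of Ref.~\cite{He}. For $s_j\in\{-1,0,1\}$, the AKLT wave function is $\psi(s)=\Tr(T^{s_1}\cdots T^{s_N})$ with
\begin{equation}\label{eq.T}
T^{-1}=\sqrt{\tfrac23}\,\sigma^+,\quad T^0=-\sqrt{\tfrac13}\,\sigma^3,\quad T^1=-\sqrt{\tfrac23}\,\sigma^- .
\end{equation}

\begin{theorem}\label{thm.main}
For every $N\ge2$, the spin-1 AKLT wave function in the $S^z$ basis is exactly a 1-layer RBM with linear couplings and
\begin{equation}\label{eq.count}
M\le 4N+1+2N\lceil\log_2N\rceil\big(\lceil\log_2(3N+4)\rceil+2\big)
\end{equation}
hidden spins. All weights between visible and hidden spins have modulus at most $\pi$.
\end{theorem}

The quadratic construction of Ref.~\cite{PeiClarkSpin1} tests the hidden order separately for each pair of sites. We replace the pair tests by two sweeps across each node of a binary tree. A violation forces one of the sweeps through a zero. In the absence of a violation the factors of a sweep telescope, so that they can all be cancelled together.

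We use one elementary tool, Lemma~\ref{lem.interp} in section A of the supplementary material. If an affine function of the spins takes its values among $R$ consecutive integers, then any nonzero function of it is a 1-layer RBM with at most $R-1$ hidden spins.

\paragraph{1. The Wave Function in Height Variables:}

Introduce the heights of the usual solid-on-solid picture \cite{denNijs}, and their sums over a set $I$ of sites:
\begin{equation}
z_j=s_1+\cdots+s_j,\qquad Z_I=\sum_{j\in I}z_j .
\end{equation}
We write $Z$ for the sum over all sites. These quantities are linear in $s$, so a hidden spin can couple to them.

Label the virtual states with $\sigma^3=-1,+1$ by $\tau=0,1$. Then Eq.~\eqref{eq.T} reads $T^s_{\tau\tau'}=3^{-1/2}2^{s^2/2}(-1)^{\tau'}\delta_{\tau'-\tau,s}$. In the trace we therefore have $\tau_j=\tau_0+z_j$, and the two choices of $\tau_0$ give
\begin{equation}\label{eq.height}
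\psi(s)=\frac{2^{\sum_js_j^2/2}}{3^{N/2}}\,\delta_{z_N,0}\,(-1)^Z\big(\chi_++(-1)^N\chi_-\big).
\end{equation}
Here $\chi_\pm=1$ if all $z_j$ lie in $\{0,\pm1\}$, with the sign fixed by the subscript, and $\chi_\pm=0$ otherwise.

Let $\cD$ be the set of configurations with $|z_j|\le1$ for all $j$. In steps 2 and 3 we work in $\cD$. We call a set $I$ of sites \emph{ordered} if the heights on $I$ do not include both $+1$ and $-1$. The main task is to write the indicator that the whole chain is ordered as an RBM.

\paragraph{2. A Switch as an RBM:}

Let $m=2^k-1$ and $\zeta=e^{2\pi\ii/m}$. For integers $z$ and $w$, define
\begin{equation}\label{eq.switch}
\Gamma(z,w)=\prod_{a=0}^{k-1}\Big(1+\big[(-1)^z\zeta^w\big]^{2^a}\Big).
\end{equation}
When $z$ and $w$ are affine in $s$, this is a 1-layer RBM with $k$ hidden spins and imaginary weights. Expanding the product gives $\sum_{h=0}^{m}[(-1)^z\zeta^w]^h$. Since $m+1$ is even and $\zeta^{m+1}=\zeta$, this geometric series equals
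\begin{equation}\label{eq.switchvalues}
\Gamma(z,w)=\begin{cases}1,& z\text{ even},\ w\not\equiv0\pmod m,\\ t(w),& z\text{ odd},\end{cases}
\end{equation}
where
\begin{equation}
t(w)=\frac{1-\zeta^w}{1+\zeta^w}.
\end{equation}
The denominator never vanishes, because $m$ is odd. The numerator vanishes exactly when $w\equiv0\pmod m$. Thus the parity of $z$ switches the factor $t(w)$ on or off.

\paragraph{3. Merging Two Intervals:}

Let $I=L\cup R$ be the union of two adjacent intervals, with $n=|I|$. We construct an RBM $B_I$ such that, on $\cD$,
\begin{equation}\label{eq.merge}
B_I=\begin{cases}1,& I\text{ ordered},\\0,& L,R\text{ ordered but }I\text{ not ordered}.\end{cases}
\end{equation}
Its value in the remaining cases will not matter.

Take $k=\lceil\log_2(3n+4)\rceil$, so that $m\ge3n+3$. Sweep through each half, starting from the total height of the other half:
\begin{equation}
\ell_j=\begin{cases}Z_R+\sum_{i\in L,\,i\le j}z_i,& j\in L,\\ Z_L+\sum_{i\in R,\,i\le j}z_i,& j\in R.\end{cases}
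\end{equation}
On $\cD$ we have $|\ell_j|\le n$. Attach two switches to each site $j\in I$:
\begin{equation}
F_j=\prod_{\eta=\pm1}\Gamma\big(z_j,\ \eta\ell_j+(n+1)(1-\eta z_j)\big).
\end{equation}
If $z_j=0$, both second arguments lie in $[1,2n+1]$, so both switches equal 1. If $z_j=\pm1$, the second arguments are $z_j\ell_j$ and $2n+2-z_j\ell_j$. Hence
\begin{equation}\label{eq.Fj}
F_j=\begin{cases}1,&z_j=0,\\ \varphi(z_j\ell_j),&z_j=\pm1,\end{cases}
\end{equation}
with $\varphi(u)=t(u)\,t(2n+2-u)$. For $|u|\le n$, the number $2n+2-u$ lies in $[n+2,3n+2]$, so $\varphi(u)=0$ if and only if $u=0$. In particular, the products
\begin{equation}
\Phi(p)=\prod_{u=1}^p\varphi(u),\qquad 0\le p\le n,
\end{equation}
are all nonzero.

Suppose that $L$ and $R$ are ordered. Then $P=|Z_L|$ and $Q=|Z_R|$ count the nonzero heights in $L$ and $R$. There are two cases.

(i) $I$ is not ordered. Then $P,Q\ge1$, and the two halves have opposite signs. At the $u$-th nonzero height of $L$ we have $z_j\ell_j=u-Q$. If $P\ge Q$, the value $u=Q$ occurs and the corresponding $F_j$ vanishes. If $Q\ge P$, the same happens in $R$.

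(ii) $I$ is ordered. At the $u$-th nonzero height of $L$ we now have $z_j\ell_j=u+Q$. Therefore
\begin{equation}\label{eq.telescope}
\prod_{j\in L}F_j=\frac{\Phi(P+Q)}{\Phi(Q)},\qquad \prod_{j\in R}F_j=\frac{\Phi(P+Q)}{\Phi(P)},
\end{equation}
and $P+Q=|Z_I|$. The positions of the nonzero heights have dropped out.

It follows that
\begin{equation}\label{eq.BI}
B_I=\frac{\Phi(|Z_L|)\,\Phi(|Z_R|)}{\Phi(|Z_I|)^2}\prod_{j\in I}F_j
\end{equation}
satisfies Eq.~\eqref{eq.merge}. The prefactor is a product of a function of $Z_L$, a function of $Z_R$ and a function of $Z_I$. By Lemma~\ref{lem.interp}, it agrees on $\cD$ with an RBM that has at most $2|L|+2|R|+2n=4n$ hidden spins. We use this RBM to define $B_I$ outside $\cD$ as well. In total, $B_I$ has at most $2n(k+2)$ hidden spins.

\paragraph{4. AKLT State:}

Halve $\{1,\ldots,N\}$ repeatedly, as evenly as possible, until single sites remain. Let $\Pi$ be the product of the $B_I$ over all internal nodes $I$ of the resulting binary tree, and consider a configuration in $\cD$. If the chain is ordered, so is every node, and $\Pi=1$. If it is not, choose a smallest node that is not ordered. Single sites are ordered, so this node is internal, and both of its halves are ordered. Hence $\Pi=0$.

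The internal nodes occupy $\lceil\log_2N\rceil$ levels, and the nodes of one level are disjoint. The number of hidden spins in $\Pi$ is therefore bounded by the last term of Eq.~\eqref{eq.count}.

We claim that, for all configurations,
\begin{equation}\label{eq.final}
\psi=\frac{\Pi\,G(Z)}{3^{N/2}}\cos\frac{\pi z_N}{2}\prod_{j=1}^N\cosh(\kappa s_j)\cos\frac{\pi z_j}{4},
\end{equation}
where $\cosh\kappa=\sqrt2$ with $\kappa>0$, and
\begin{equation}
G(Z)=(-1)^Z2^{|Z|/2}\big([Z\ge0]+(-1)^N[Z\le0]\big).
\end{equation}
The bracket $[\,\cdot\,]$ is 1 if the condition holds and 0 otherwise.

The heights start from zero and change by at most 1 per site. Outside $\cD$ some $z_j$ therefore equals $\pm2$, and both sides of Eq.~\eqref{eq.final} vanish. On $\cD$ we have $\cos(\pi z_N/2)=\delta_{z_N,0}$, and both sides vanish unless the chain is ordered. For an ordered chain, $\prod_j\cos(\pi z_j/4)=2^{-|Z|/2}$ and $\chi_\pm=[\pm Z\ge0]$. Since $\cosh(\kappa s_j)=2^{s_j^2/2}$, Eq.~\eqref{eq.final} then reduces to Eq.~\eqref{eq.height}.

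Each $\cos$ and $\cosh$ is one hidden spin. The factor $G(Z)$ is only needed on $\cD$, where Lemma~\ref{lem.interp} supplies it with $2N$ hidden spins. These factors account for the remaining $4N+1$ hidden spins in Eq.~\eqref{eq.count}. Apart from the weights $2\kappa<\pi$, all weights are imaginary and can be reduced modulo $2\pi\ii$. This proves Theorem~\ref{thm.main}.

We comment that Ref.~\cite{He} also admits hidden spins with $\cO(N)$ values. In that convention each switch is a single hidden spin $h=0,\ldots,m$, and the count becomes $\cO(N\log N)$.

\paragraph*{AKLT State as a Limit of RBM's}

The logarithms can be removed if the weights are allowed to diverge while the number of hidden spins stays fixed.

\begin{theorem}\label{thm.limit}
For every $N\ge2$, the spin-1 AKLT wave function in the $S^z$ basis is a limit of 1-layer RBM's with linear couplings and $3N+1$ hidden spins. Conversely, in any product basis and with general couplings, it is neither an RBM nor a limit of RBM's with fewer than $\lfloor N/2\rfloor-1$ hidden spins in one layer.
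\end{theorem}

The reason for the upper bound is that the allowed configurations minimize the energy $z_N^2+\sum_jz_j^2\mp Z$ for one of the two signs. The sum over this sign is one hidden spin, and what remains is a Jastrow factor. The proof is in section B of the supplementary material.

\paragraph*{Other Bases and Higher Spins}

Now expand the AKLT state in an orthonormal basis $\{\ket{e_1},\ket{e_2},\ket{e_3}\}$, the same on every site. We call the basis \emph{Cartesian} if, up to phases, it consists of the states with zero spin projection along three orthogonal axes. A \emph{spin coherent state} is a state with projection $+1$ along some axis.

\begin{theorem}\label{thm.basis}
Let $M_N$ be the smallest number of hidden spins in a 1-layer RBM with general couplings that exactly represents the spin-1 AKLT state in the given basis.
\begin{enumerate}
\item If the basis is Cartesian, then $M_N\le6N+2$.
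\item If the basis contains a spin coherent state, then $M_N=\cO(N^5)$.
\item In every other basis, and for every odd $N\ge5$,
\begin{equation}\label{eq.exp}
M_N\ge(9/8)^{r/2}-2,\qquad r=\lfloor(N-4)/6\rfloor .
\end{equation}
\end{enumerate}
There is also an explicit basis in which Eq.~\eqref{eq.exp} holds for all $N\ge4$, even or odd.
\end{theorem}

Linear size in the first case is known \cite{PeiClarkSpin1}. We include it, with finite weights, to complete the classification. As an illustration, keep $\ket0$ and rotate $\ket{1}$ and $\ket{-1}$ into each other by a real angle $\vartheta$. At $\vartheta=0$ the cost is nearly linear, by Theorem~\ref{thm.main}. At $\vartheta=\pi/4$ the basis is Cartesian and the cost is linear. For every $0<\vartheta<\pi/4$ the cost on odd rings is exponential. By contrast, $12N$ hidden spins in two layers suffice in every basis (section A). The second layer of Ref.~\cite{He} thus saves at most a factor $\cO(\log^2N)$ in the $S^z$ basis, but an exponential factor on odd rings in almost every other basis.

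Theorem~\ref{thm.main} also fails for the higher odd-spin chains, without any change of basis.

\begin{theorem}\label{thm.spin}
Let $S\ge3$ and $N\ge3$ be odd. A 1-layer RBM with general couplings that exactly represents the spin-$S$ AKLT ring in the $S^z$ basis has at least $(9/8)^{r/2}-2$ hidden spins, where $r=\lfloor(N-2)/10\rfloor$.
\end{theorem}

Both exponential bounds come from the zeros of the wave function. We exhibit a family of configurations, labeled by two bit strings, whose amplitudes vanish according to the inner product of the strings. One hidden spin can produce only an exponentially small fraction of these zeros. We prove Theorems~\ref{thm.basis} and \ref{thm.spin} in sections C and D of the supplementary material.

\paragraph*{Conclusion}

In the $S^z$ basis, the hidden order of the spin-1 AKLT state does not force a quadratic 1-layer RBM. The minimal exact size lies between $\lfloor N/2\rfloor-1$ and $\cO(N\log^2N)$, and the minimal size in the limit of diverging weights is $\Theta(N)$. On odd rings, exact 1-layer RBM's of polynomial size exist only in Cartesian bases and in bases containing a spin coherent state.

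We have not optimized the constants, and three questions remain open. We do not know whether the logarithms in Theorem~\ref{thm.main} are necessary. We have not classified the bases for even $N$, where the zeros that we use are not available in general. Finally, our exponential bounds do not cover approximations or general limits of RBM's, so they do not settle the question of Ref.~\cite{Glasser} on approximating matrix product states.

\clearpage
\onecolumngrid
\appendix

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{A. Expressing a Function of One Affine Form as an RBM}

In this appendix, we prove the interpolation lemma used in the main text. It is elementary, and similar devices appear in Refs.~\cite{CNI,LuGaoDuan}. An \emph{affine form} is a function of the type $\theta_i$ in Eq.~\eqref{eq.RBM}, with linear or general couplings as appropriate.

\begin{lemma}\label{lem.interp}
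Let $\theta$ be an affine form such that $e^\theta$ takes at most $R$ values on a set $\mathcal E$ of configurations. Any function of $e^\theta$ that is not identically zero on $\mathcal E$ agrees on $\mathcal E$ with a 1-layer RBM having at most $R-1$ hidden spins, each with the same weights as $\theta$.

In particular, suppose that the values of an affine form $\ell$ on $\mathcal E$ lie among $R$ consecutive integers. Then the same conclusion holds for functions of $\ell$, with $\theta=2\pi\ii\,\ell/R$.
\end{lemma}

\begin{proof}
By Lagrange interpolation, the function equals $p(e^\theta)$ on $\mathcal E$ for a nonzero polynomial $p$ of degree at most $R-1$. Factor it as $p(y)=c\,y^d\prod_i(1-y/y_i)$, with $c\ne0$ and all $y_i\ne0$. Choosing $e^{b_i}=-1/y_i$ gives
\begin{equation}
p(e^\theta)=c\,e^{d\theta}\prod_i\big(1+e^{\theta+b_i}\big),
\end{equation}
which has the form of Eq.~\eqref{eq.RBM}. For the last statement, $e^{2\pi\ii\ell/R}$ determines $\ell$ on $\mathcal E$.
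\end{proof}

The lemma gives a short version of the known 2-layer constructions \cite{GaoDuan,HuangMoore,He} that works in every basis. Take the virtual indices $\tau_j\in\{0,1\}$ as the second hidden layer, and label the three basis states by $a_j\in\{1,2,3\}$. The local tensor is a function of $a_j+3\tau_{j-1}+6\tau_j$, which takes 12 consecutive values. It therefore costs at most 11 hidden spins in the first layer. Together with the $\tau_j$, this makes at most $12N$ hidden spins.

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section{B. The AKLT State as a Limit of 1-Layer RBM's}

\begin{proof}[Proof of Theorem~\ref{thm.limit}]
\emph{Upper bound.} Let $E(s)=z_N^2+\sum_jz_j^2$. Since the heights are integers,
\begin{equation}
E\mp Z=z_N^2+\sum_{j=1}^Nz_j(z_j\mp1)\ge0,
\end{equation}
with equality exactly when $z_N=0$ and $\chi_\pm=1$. By Eq.~\eqref{eq.height},
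\begin{equation}\label{eq.beta}
\psi(s)=\lim_{\beta\to\infty}3^{-N/2}(-1)^Z\big(e^{\beta Z}+(-1)^Ne^{-\beta Z}\big)\,2^{\sum_js_j^2/2}\,e^{-\beta E(s)} .
\end{equation}
The sign $(-1)^Z$ is a visible bias, and the factor in parentheses is one hidden spin.

For the Jastrow factor we adapt the method of Ref.~\cite{PeiClarkJastrow}, in which a diverging weight locks a hidden spin to a visible one. As $E$ is a quadratic form, we can write $-\beta E(s)=\sum_js_j\lambda_j(s)$ with linear forms $\lambda_j$. For $K>0$, choose a complex number $\kappa_K$ with $\cosh\kappa_K=\sqrt2\,e^{-K}$. Checking the three values of $s_j$ shows that
\begin{equation}
2^{s_j^2/2}e^{s_j\lambda_j}=\lim_{K\to\infty}\cosh(\kappa_Ks_j)\,\big(1+e^{K(2s_j-1)+\lambda_j}\big)\big(1+e^{-K(2s_j+1)-\lambda_j}\big).
\end{equation}
This uses three hidden spins per site. For each $\beta$, the function in Eq.~\eqref{eq.beta} thus lies in the closure of the set of RBM's with $3N+1$ hidden spins. Hence so does $\psi$.

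\emph{Lower bound.} An RBM with $M$ hidden spins is a sum of $2^M$ product states. Its Schmidt rank between the odd and the even sites is therefore at most $2^M$. This bound survives limits and local changes of basis, so it suffices to bound the Schmidt rank of $\psi$ in the $S^z$ basis.

Put $p=\lfloor N/2\rfloor-1$. For $x,y\in\{0,1\}^p$, consider the configuration
\begin{equation}
s=(x_1,-y_1,\ldots,x_p,-y_p,\,1,-1),
\end{equation}
followed by one $0$ if $N$ is odd. If its amplitude is nonzero, then $z_N=0$. This forces $z_{2p+1}=1$, and hence $\chi_+=1$. All partial sums of $x-y$ are then nonnegative, so $x\ge y$ in lexicographic order. For $x=y$ the amplitude is nonzero. This $2^p\times2^p$ submatrix is triangular with nonzero diagonal, and so $M\ge p$.
\end{proof}

\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}
\section{C. Dependence on the Spin Basis}

In this appendix, we prove Theorem~\ref{thm.basis}. The steps are as follows.
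\begin{enumerate}
\item Translate the three classes of bases into properties of $2\times2$ matrices.
\item Construct RBM's of polynomial size for the first two classes.
\item Bound the number of zeros that one hidden spin can produce (Lemma~\ref{lem.zeros}).
\item Find the zero pattern of Lemma~\ref{lem.zeros} inside the AKLT state for the third class.
\end{enumerate}

\subsection{Conventions}

In the basis $\{\ket{e_a}\}$, the amplitude of $(a_1,\ldots,a_N)\in\{1,2,3\}^N$ is $\Tr(A_{a_1}\cdots A_{a_N})$, where
\begin{equation}
A_a=\sum_s\langle e_a|s\rangle\,T^s=\frac{1}{\sqrt3}\,v_a\cdot\boldsymbol\sigma .
\end{equation}
By Eq.~\eqref{eq.T}, the vectors $v_1,v_2,v_3$ form an orthonormal basis of $\mathbb C^3$. Up to a fixed rotation and a sign, $v_a$ is the complex conjugate of the vector of Cartesian components of $\ket{e_a}$. The $A_a$ are thus a basis of the traceless matrices, orthogonal in the Hilbert--Schmidt product. With $v\cdot v'$ denoting the bilinear product, they satisfy
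\begin{equation}\label{eq.clifford}
A_aA_b+A_bA_a=2g_{ab}\mathbf 1,\qquad g_{ab}=\tfrac13\,v_a\cdot v_b,\qquad \det A_a=-g_{aa}.
\end{equation}
For distinct $a,b,c$, the trace $\Tr(A_aA_bA_c)$ is a nonzero multiple of $\det(v_a,v_b,v_c)$. Hence
\begin{equation}\label{eq.triple}
\Tr(A_aA_bA_c)\ne0 .
\end{equation}

The exceptional bases can be read off from $g$.
\begin{itemize}
\item We have $g_{aa}=0$ exactly when the real and imaginary parts of $v_a$ are orthogonal and of equal length. This says that $\ket{e_a}$ is a spin coherent state.
\item The matrix $g$ is diagonal exactly when the basis is Cartesian. Indeed, if $g$ is diagonal, then $\bar v_a$ is orthogonal to the other two basis vectors in the Hermitian product. So $v_a$ is real up to a phase. The converse is immediate.
\end{itemize}
We write $n_a$ for the number of sites that carry the letter $a$. With general couplings, the number of occurrences of a letter in any fixed set of sites is an affine form.

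\subsection{Bases with RBM's of Polynomial Size}

\begin{proof}[Proof of Theorem~\ref{thm.basis}, part 1]
Here $A_a=c_a\gamma_a$, where $c_a\ne0$ and the $\gamma_a$ anticommute and square to $\mathbf 1$. The factors $c_{a_j}$ are visible biases. Sorting the product gives
\begin{equation}
\Tr(\gamma_{a_1}\cdots\gamma_{a_N})=\Tr(\gamma_1^{n_1}\gamma_2^{n_2}\gamma_3^{n_3})\prod_{j=1}^N\prod_{a=1}^2(-1)^{[a_j=a]L_{ja}},\qquad L_{ja}=\#\{i<j:a_i>a\}.
\end{equation}
Each sign is a function of $\ii^{[a_j=a]+2L_{ja}}$, which takes at most four values. By Lemma~\ref{lem.interp}, it costs at most three hidden spins. The remaining trace is a nonzero constant times $(1+(-1)^{n_1+N})(1+(-1)^{n_2+N})$, which costs two more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.basis}, part 2]
Suppose that $g_{11}=0$, so that $A_1$ is nilpotent. After a unitary conjugation we may assume that $A_1=c\,\sigma^-$. Hilbert--Schmidt orthogonality then gives
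\begin{equation}
A_a=\begin{pmatrix}\alpha_a&\beta_a\\0&-\alpha_a\end{pmatrix},\qquad a=2,3.
\end{equation}
For a word $w=w_1\cdots w_l$ in the letters $2$ and $3$, the upper right entry of $A_{w_1}\cdots A_{w_l}$ is
\begin{equation}
\Lambda(w)=\sum_{u=1}^l(-1)^{l-u}\beta_{w_u}\prod_{u'\ne u}\alpha_{w_{u'}} .
\end{equation}
For fixed $l$, this depends only on the numbers $p$ and $p'$ of letters $2$ at even and at odd positions of $w$. If the letter 1 occurs on the ring, the amplitude is the product of $c\,\Lambda(w)$ over the words $w$ between cyclically consecutive occurrences of 1.

For each ordered pair of sites $(i,j)$, let $w$ be the word on the open arc from $i$ to $j$. When $i=j$, this arc is the rest of the ring. Let $d$ be the number of letters 1 on the arc plus the number of distinct endpoints that do not carry the letter 1. Define $H_{ij}=c\,\Lambda(w)$ if $d=0$, and $H_{ij}=1$ otherwise. Also define $H_0=(1+(-1)^N)\alpha_2^{n_2}\alpha_3^{N-n_2}$ if $n_1=0$, and $H_0=1$ otherwise. In all cases the amplitude equals $H_0\prod_{i,j}H_{ij}$.

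Since $0\le d,p,p'\le N$, the factor $H_{ij}$ is a function of the affine form $d+(N+1)p+(N+1)^2p'$. Likewise, $H_0$ is a function of $n_1+(N+1)n_2$. By Lemma~\ref{lem.interp}, each of these $N^2+1$ factors costs fewer than $(N+1)^3$ hidden spins.
\end{proof}

\subsection{Zeros of a 1-Layer RBM}

For $x,y\in\{0,1\}^r$, let $x\cdot y=\sum_ix_iy_i$. We allow a modulus $q\in\{2,3,\ldots\}\cup\{\infty\}$, where $x\cdot y\equiv0\pmod\infty$ means $x\cdot y=0$. The following counting argument is of a standard type in communication complexity. In that language, it bounds the size of a cover by blocky matrices \cite{HHH,PSS}.

\begin{lemma}\label{lem.zeros}
Let $s(x,y)$ be a family of configurations, labeled by $x,y\in\{0,1\}^r$, in which each site depends only on $x$ or only on $y$. Suppose that a 1-layer RBM with general couplings and $M$ hidden spins vanishes on $s(x,y)$ if and only if $x\cdot y\equiv0\pmod q$. Then
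\begin{equation}
M\ge(9/8)^{r/2}-2 .
\end{equation}
\end{lemma}

\begin{proof}
On this family, the visible bias is a product of a function of $x$ and a function of $y$. The factor of one hidden spin has the form
\begin{equation}\label{eq.ranktwo}
\xi_1(x)\eta_1(y)+\xi_2(x)\eta_2(y).
\end{equation}
From now on, restrict to $x\ne0$ and $y\ne0$. Every such $x$ has a partner $y$ with $x\cdot y=1$, where the RBM is nonzero, and the same holds with $x$ and $y$ exchanged. Therefore the visible bias never vanishes, and neither do the vectors $(\xi_1(x),\xi_2(x))$ and $(\eta_2(y),-\eta_1(y))$.

The factor \eqref{eq.ranktwo} vanishes exactly when these two vectors are parallel. Grouping the strings by the direction $\nu\in\mathbb{CP}^1$ of their vectors, we see that its zero set is a union of rectangles $X_\nu\times Y_\nu$. The sets $X_\nu$ are pairwise disjoint, and so are the sets $Y_\nu$.

Choose a prime $p$ dividing $q$, or $p=2$ if $q=\infty$. The RBM vanishes on each rectangle, so $X_\nu$ and $Y_\nu$ span orthogonal subspaces of $\mathbb F_p^r$. Their dimensions add up to at most $r$. A subspace of dimension $d$ contains at most $2^d$ vectors of $\{0,1\}^r$, because some set of $d$ coordinates determines its elements. Hence $|X_\nu||Y_\nu|\le2^r$. By the Cauchy--Schwarz inequality, the number of zeros of one hidden spin is
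\begin{equation}
\sum_\nu|X_\nu||Y_\nu|\le2^{r/2}\sum_\nu\sqrt{|X_\nu||Y_\nu|}\le2^{r/2}\Big(\sum_\nu|X_\nu|\Big)^{1/2}\Big(\sum_\nu|Y_\nu|\Big)^{1/2}\le2^{3r/2}.
\end{equation}
There are $3^r-2^{r+1}+1$ pairs of nonzero strings with $x\cdot y=0$. Each must be a zero of some hidden spin. Thus $M\ge(3^r-2^{r+1})\,2^{-3r/2}\ge(9/8)^{r/2}-2$.
\end{proof}

The proof only uses the form of Eq.~\eqref{eq.ranktwo}. The lemma, and with it both exponential bounds, therefore also holds for the tensor network form of Ref.~\cite{PeiClarkSpin1}, in which coupling matrices may have zero entries.

\subsection{All Other Bases}

\begin{proof}[Proof of Theorem~\ref{thm.basis}, part 3]
By assumption, all $g_{aa}$ are nonzero and $g$ is not diagonal. In particular, all $A_a$ are invertible. Put
\begin{equation}
V=A_2A_1A_3,\qquad C=V^2=(\Tr V)\,V-(\det V)\,\mathbf 1 .
\end{equation}
We first show that $C$ is not a multiple of the identity. By Eq.~\eqref{eq.triple}, $\Tr V\ne0$, so it suffices to show this for $V$. If $V$ were a multiple of the identity, its conjugates $A_1A_3A_2$ and $A_3A_2A_1$ would be too. Since $A_a^{-1}=A_a/g_{aa}$, we would get $A_2A_1\propto A_3$, $A_1A_3\propto A_2$ and $A_3A_2\propto A_1$. Taking traces gives $g_{12}=g_{13}=g_{23}=0$, a contradiction.

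Next we encode a product of two bits by a commutator-like word, as in Barrington's construction \cite{Barrington}. For $i=1,\ldots,r$, use the six letters
\begin{equation}
(X_i,\,1,\,Y_i,\,X_i,\,1,\,Y_i),\qquad X_i=1+x_i,\qquad Y_i=1+2y_i .
\end{equation}
By Eq.~\eqref{eq.clifford}, the matrix of this block is
\begin{equation}
(A_{X_i}A_1A_{Y_i})^2=\begin{cases}
g_{11}^3\mathbf 1,&(x_i,y_i)=(0,0),\\
g_{11}^2g_{22}\mathbf 1,&(x_i,y_i)=(1,0),\\
g_{11}^2g_{33}\mathbf 1,&(x_i,y_i)=(0,1),\\
C,&(x_i,y_i)=(1,1).
\end{cases}
\end{equation}
The $r$ blocks therefore multiply to a nonzero multiple of $C^{x\cdot y}$.

Fill the remaining $N-6r$ sites with a fixed word whose matrix $\Omega$ satisfies
\begin{equation}\label{eq.Omega}
\Tr\,\Omega=0,\qquad\Tr(C\Omega)\ne0 .
\end{equation}
For odd $N$ such a word exists. Indeed, the $A_a$ span the traceless matrices and $C$ is not a multiple of the identity, so $\Tr(CA_c)\ne0$ for some letter $c$. Take this letter, followed by an even number of letters 1.

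By the Cayley--Hamilton theorem, $C^k=\mu_kC+\mu'_k\mathbf 1$ for suitable numbers $\mu_k,\mu_k'$. Hence $\Tr(C^k\Omega)=\mu_k\Tr(C\Omega)$. This vanishes exactly when $C^k$ is a multiple of the identity. Let $q\ge2$, possibly infinite, be the order of $C$ in $\mathrm{PGL}_2(\mathbb C)$. The amplitude then vanishes if and only if $x\cdot y\equiv0\pmod q$. Each site depends only on $x$ or only on $y$, so Lemma~\ref{lem.zeros} gives Eq.~\eqref{eq.exp}.
\end{proof}

\begin{proof}[Proof of the last statement of Theorem~\ref{thm.basis}]
Let $\ket{u}=(\ket1+\ket{-1})/\sqrt2$. If the $\ket{e_a}$ are real combinations of the $S^z$ eigenstates, Eq.~\eqref{eq.T} gives
\begin{equation}\label{eq.realbasis}
3g_{ab}=\delta_{ab}-2u_au_b,\qquad u_a=\langle e_a|u\rangle .
\end{equation}
Any real unit vector $(u_1,u_2,u_3)$ arises in this way. Choose $(u_1^2,u_2^2,u_3^2)=(\tfrac14,\tfrac16,\tfrac7{12})$. Then $3g_{11}=\tfrac12$, $3g_{22}=\tfrac23$, $3g_{33}=-\tfrac16$ and $(3g_{12})^2=\tfrac16$. This basis belongs to the third class, which settles odd $N$.

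For even $N$, we have $N-6r\ge4$. Use the word $(1,2,1,2)$ followed by an even number of letters 1, so that $\Omega$ is a nonzero multiple of $(A_1A_2)^2$. We find
\begin{equation}
\Tr\big((A_1A_2)^2\big)=4g_{12}^2-2g_{11}g_{22}=0,\qquad
\Tr\big(V(A_1A_2)^2\big)=g_{11}g_{22}\Tr(A_3A_1A_2)\ne0 .
\end{equation}
Thus $\Tr\,\Omega=0$ and $\Tr(C\Omega)=\Tr V\,\Tr(V\Omega)\ne0$. This is Eq.~\eqref{eq.Omega}, and the preceding proof applies.
\end{proof}

For the rotated basis of the main text, $\ket{e_1}=\cos\vartheta\ket1+\sin\vartheta\ket{-1}$, $\ket{e_2}=\ket0$ and $\ket{e_3}=-\sin\vartheta\ket1+\cos\vartheta\ket{-1}$. Eq.~\eqref{eq.realbasis} gives $3g_{33}=-3g_{11}=\sin2\vartheta$, $3g_{22}=1$ and $3g_{13}=-\cos2\vartheta$. This basis is therefore in the third class for $0<\vartheta<\pi/4$.

\setcounter{equation}{0}
\renewcommand{\theequation}{D.\arabic{equation}}
\section{D. AKLT Chains of Higher Spin}

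In terms of Schwinger bosons \cite{AAH}, the spin-$S$ AKLT state on a ring is $\prod_j(a_j^\dagger b_{j+1}^\dagger-b_j^\dagger a_{j+1}^\dagger)^S\ket{\mathrm{vac}}$. Expanding each bond with the binomial theorem gives
\begin{equation}\label{eq.spinS}
\psi_S(s)=(-1)^{SN}\prod_{j=1}^N\sqrt{(S+s_j)!\,(S-s_j)!}\ \sum_{\tau}\prod_{j=1}^N(-1)^{\tau_j}\binom{S}{\tau_j}.
\end{equation}
The sum runs over all cyclic sequences $\tau\in\{0,\ldots,S\}^N$ with $\tau_j-\tau_{j-1}=s_j$. Any two such sequences differ by a constant shift.

\begin{proof}[Proof of Theorem~\ref{thm.spin}]
For $0\le z\le S-1$, put
\begin{equation}
\rho(z)=\binom{S}{z+1}\Big/\binom{S}{z}=\frac{S-z}{z+1}.
\end{equation}
Then $\rho(z)\rho(S-1-z)=1$. In particular, $\rho=1$ at the integer $(S-1)/2$.

Let $c=S-2$. Given $x,y\in\{0,1\}^r$, form a cyclic sequence $\tau$ of length $N$ from the $r$ blocks
\begin{equation}\label{eq.block}
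\big(c,\ \ c+x_i,\ \ c+x_i+y_i,\ \ c+y_i,\ \ c,\ \ 1-x_i,\ \ 1-x_i,\ \ 1,\ \ 1-y_i,\ \ 1-y_i\big),
\end{equation}
followed by $0$, $S-1$, and $N-10r-2$ copies of $(S-1)/2$. Set $s_j=\tau_j-\tau_{j-1}$. All $\tau_j$ lie in $\{0,\ldots,S\}$, so this is a spin-$S$ configuration. By inspection, each $s_j$ depends only on $x$ or only on $y$.

If $x\cdot y>0$, the sequence $\tau$ takes both values $0$ and $S$. No shift of it is allowed, so the sum in Eq.~\eqref{eq.spinS} has a single term and $\psi_S(s)\ne0$.

If $x\cdot y=0$, the minimum of $\tau$ is $0$ and its maximum is $S-1$. The sum has the two terms $\tau$ and $\tau+1$, whose ratio is $(-1)^N\prod_j\rho(\tau_j)$. Since $x_iy_i=0$, the first five entries of the block \eqref{eq.block} are a permutation of $(c+x_i,\,c+x_i,\,c,\,c+y_i,\,c+y_i)$. The last five entries are their images under $z\mapsto S-1-z$. Each block therefore contributes 1 to $\prod_j\rho(\tau_j)$, and so do the remaining entries. As $N$ is odd, the two terms cancel.

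Thus $\psi_S$ vanishes on this family exactly when $x\cdot y=0$. Lemma~\ref{lem.zeros} with $q=\infty$ completes the proof.
\end{proof}

\end{document}
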